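# Lower Bounds and Symmetry Obstructions for Markov Perfect Normal Distributions on AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levitz, Perlman and Madigan proved that almost every normal distribution in an AMP chain graph model is Markov perfect. We study how far the regression coefficients and error concentrations of such a distribution can coincide. Suppose that all arrows have one weight and all lines have one weight. Then, for large $n$, some chain graphs on $n$ vertices admit Markov perfect normal distributions, but only with more than $n/33$ distinct diagonal concentrations. With unrestricted weights, $2n+1$ distinct parameter values always suffice, while some acyclic directed graphs require more than $(n/10)^{1/13}$. We also consider normal distributions that are invariant under a group of graph automorphisms. Strong completeness holds for groups of order at most 2. For every finite group whose order is not 1, 2, 3, 5 or 7, there is a chain graph on which even ordinary completeness fails. The orders 3, 5 and 7 remain open.

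*Key words and phrases.* AMP chain graph, p-separation, completeness, faithfulness, equality constraints, group invariance.

## 1. Introduction

A separation criterion is *complete* for a graphical model if it detects every conditional independence (CI) shared by all members of the model. It is *strongly complete* if some member is *Markov perfect*, that is, has no other CI. For acyclic directed graphs (ADGs) these properties go back to Geiger and Pearl (1988), Spirtes, Glymour and Scheines (1993) and Meek (1995). Levitz, Perlman and Madigan [LPM] (2001) introduced p-separation and established both properties for chain graphs (CGs) under the Markov property of Andersson, Madigan and Perlman [AMP] (2001).

The two completeness proofs in [LPM] use very different distributions. To exhibit one dependence, their Theorem 5.1 keeps a singly connected subgraph on which every regression coefficient is $1$, every off-diagonal error concentration is $-1$, and every diagonal concentration is $1$ or $2$. To exhibit all dependences at once, their Theorem 6.1 lets each parameter vary freely. We ask how much of this freedom is needed.

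For undirected graphs very little is needed: Lněnička and Matúš (2007) obtain a Markov perfect distribution from a unit diagonal and one small weight on all edges. For ADGs the closest work is that of Boege, Kubjas, Misra and Solus (2024, Section 5.1). They show that generic faithfulness survives equalities among error variances alone, or among regression coefficients alone, and that a prescribed system of equalities of both kinds can exclude all faithful distributions. Such an example does not bound the number of distinct values from below, since for that purpose one graph must defeat every way of assigning few values. Nor does it determine which symmetry groups are compatible with completeness. Normal graphical models with symmetry have been studied by Madsen (2000), Højsgaard and Lauritzen (2008) and Makam, Reichenbach and Seigal (2023).

Section 2 contains the tools. Theorem 3.1 treats a common arrow weight and a common line weight, as in the construction of [LPM]. On CGs with no directed path of length two, the number of distinct diagonal concentrations then needed is $\Theta(n)$ in the worst case. Theorem 4.1 gives a polynomial lower bound and a linear upper bound when the weights are unrestricted. In particular, no finite set of parameter values serves all ADGs.

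Theorems 5.1 and 6.1 decide, for all finite groups but three, whether completeness always survives invariance under the group. It does for order at most 2, and it does not for any order outside $\{1,2,3,5,7\}$. We do not settle the orders 3, 5 and 7, and we do not close the gap in Theorem 4.1. All results concern nonsingular normal distributions with one real variable at each vertex.

## 2. Normal AMP models and open walks

Let $G$ be a CG with vertex set $V$, that is, a simple graph with arrows and lines and no semi-directed cycle. An arrow $u\to v$ has a *tail* at $u$ and a *head* at $v$; a line has two *line ends*. A *walk* may repeat vertices, while a *trail* may not. Each interior visit of a walk to a vertex uses two ends. The visit is *head-no-tail* if at least one of them is a head and neither is a tail.

Let $a\ne b$ lie outside $S\subseteq V$. A trail from $a$ to $b$ is *$S$-active* if

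- each head-no-tail vertex is in $S$ or has a directed path to $S$, and
- each other interior vertex is outside $S$, or else lies between two lines and has a parent outside $S$.

The set $S$ *p-separates* $a$ and $b$ if there is no such trail.

A walk is *$S$-open* if its head-no-tail visits are exactly its interior visits to $S$; see Remark 3.1 of [LPM], where this formulation is credited to Eichler. An $S$-active trail yields an $S$-open walk. At a head-no-tail vertex outside $S$, follow a shortest directed path to $S$ and return along it. At a vertex of $S$ between two lines, step to a parent outside $S$ and return.

By Section 6 of [LPM], the centered nonsingular normal AMP model $\mathbf N(G)$ consists of the distributions of

$$X=BX+\epsilon,\qquad \epsilon\sim\mathcal N(0,K^{-1}).\tag{2.1}$$

Here $B_{vu}=0$ unless $u\to v$, the matrix $K$ is positive definite, and for $u\neq v$ we have $K_{uv}=0$ unless $u-v$. The distribution determines $(B,K)$.

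We call $B_{vu}$, $K_{uv}$ and $k_v:=K_{vv}$ the *weights* of the arrow $u\to v$, the line $u-v$ and the vertex $v$. Every member of $\mathbf N(G)$ satisfies the CIs given by p-separation ([LPM], Corollary 4.1). It is Markov perfect exactly when $\operatorname{Cov}(X_a,X_b\mid X_S)\ne0$ for every triple $(a,b,S)$ that has an $S$-active trail.

Conditional covariances do not depend on the conditioning value. We therefore compute them by setting $X_S=0$ in the quadratic form $\epsilon^{\mathsf T}K\epsilon$, where $\epsilon=(I-B)X$. We may first restrict (2.1) to any union of chain components that contains $a$, $b$, $S$ and the parents of all its vertices.

All our counterexamples rest on the following cancellation.

**Lemma 2.1.** *Let $J$ be the concentration matrix of $(X_a,X_b,X_C,X_{C'})$ given $X_S$, where the index sets are disjoint and $v\mapsto v'$ is a bijection from $C$ to $C'$. Suppose that $J_{ab}=0$, $J_{CC'}=0$ and $J_{CC}=J_{C'C'}$. Suppose also that there are $p,r\in C$, possibly equal, such that within $C\cup C'$ the row of $a$ is supported on $\{p,p'\}$ and the row of $b$ on $\{r,r'\}$. If*

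$$J_{ap}J_{rb}+J_{ap'}J_{r'b}=0,\tag{2.2}$$

*then $a\perp\!\!\!\perp b\mid S$.*

**Proof.** The off-diagonal entry of the Schur complement on $\{a,b\}$ is $-(J_{CC}^{-1})_{pr}$ times the left side of (2.2). □

The positive results use a signed walk expansion. Expansions of this type originate with Wright (1934); compare Malioutov, Johnson and Willsky (2006) and Zhao (2024).

For a walk $\pi$, let $s(\pi)$ count its interior visits to $S$. Let $H_v,T_v,L_v$ count the heads, tails and line ends that it uses at $v$, with multiplicity. Let $\lambda_e$ be the weight of $e$ if $e$ is an arrow, and minus its weight if $e$ is a line.

**Lemma 2.2.** *For fixed vertex weights and sufficiently small edge weights,*

$$\sqrt{k_ak_b}\,\operatorname{Cov}(X_a,X_b\mid X_S)=\sum_{\pi}(-1)^{s(\pi)}\prod_{e\in\pi}\lambda_e\prod_{v\in V}k_v^{(H_v-T_v-L_v)/2}.\tag{2.3}$$

*The sum is over all $S$-open walks from $a$ to $b$, and edges are counted with multiplicity.*

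**Proof.** Replacing $X_v$ by $\sqrt{k_v}X_v$ reduces the claim to the case $k_v=1$ for all $v$. Write $K=I-\Lambda$. The series converges absolutely when $|V|\max_e|\lambda_e|<1$.

For $v\in V$, let $h_v,t_v,l_v$ be the signed sums over open walks from $v$ to $b$ whose first end is, respectively, a head, a tail or a line end. Include the trivial walk in $t_b$. Let $\Pi$ be the coordinate projection onto $V\setminus S$, let $\Pi'=I-\Pi$, and put $y=\Pi(h+t+l)$. Splitting off the first edge gives

$$
\begin{aligned}
h&=By,\\
l&=\Lambda\bigl(\Pi(t+l)-\Pi'h\bigr)=\Lambda(y-h),\\
t&=e_b+B^{\mathsf T}\bigl(\Pi t-\Pi'(h+l)\bigr)=e_b+B^{\mathsf T}(y-h-l),
\end{aligned}
$$

where $e_b$ is the unit vector at $b$. The vector $m=y-h-l$ therefore equals $K(I-B)y$, and $\Pi m=\Pi t$. Hence

$$\Pi(I-B)^{\mathsf T}K(I-B)y=\Pi t-\Pi(t-e_b)=e_b.$$

Since $y$ vanishes on $S$, its restriction to $V\setminus S$ is column $b$ of the conditional covariance matrix. □

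**Lemma 2.3.** *Let $\mathcal L$ be the nonempty set of admissible pairs $(B,K)$ in some linear space. Suppose that for each $(a,b,S)$ with an $S$-open walk, the conditional covariance is not identically zero on $\mathcal L$. Then Lebesgue-almost every member of $\mathcal L$ is Markov perfect.*

**Proof.** This is the argument of Theorem 6.1 in [LPM]. The set $\mathcal L$ is open in the linear space. The finitely many covariances in question are nonzero rational functions on it, so their zero sets are null. □

## 3. A linear lower bound for common edge weights

Call $P\in\mathbf N(G)$ *edge-homogeneous* if all arrows have the same weight $\beta$ and all lines have the same weight $\kappa$.

**Theorem 3.1.**

(a) *If $G$ has no directed path of length two, then almost every edge-homogeneous $P\in\mathbf N(G)$ is Markov perfect.*

(b) *For every sufficiently large $n$ there is such a CG on $n$ vertices for which every edge-homogeneous Markov perfect $P\in\mathbf N(G)$ has more than $n/33$ distinct vertex weights.*

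There are only $n$ vertex weights, so the bound in (b) is optimal up to the constant.

The graphs used for (b) have $M$ *sources* and $M$ further chain components, each a path $l-m-r$. We refer to the left, middle and right vertices of a path. The only other edges are arrows from sources to paths, and a source has at most one child in each path.

**Lemma 3.1.** *Let $P$ be edge-homogeneous on such a graph. Suppose that four sources $a,b,z,z'$ have exactly the following children in six distinct paths.*

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_2^*$ | $C_4^*$ |
|---|---|---|---|---|---|---|
| $a$ | $m$ | | $l$ | | | |
| $b$ | | $r$ | | | $m$ | |
| $z$ | $m$ | $l$ | | | | $l$ |
| $z'$ | | | $m$ | $l$ | $l$ | |

*Suppose that $k_z=k_{z'}$, that the middle vertices of $C_1,\dots,C_4$ have a common weight $k$, and that the left vertices of $C_i$ and $C_i^*$ have a common weight $\ell_i$ for $i=2,4$. Then $P$ is not Markov perfect.*

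**Proof.** Let $S$ consist of all other sources and all vertices of the six paths, except the middle vertices of $C_2$ and $C_4$. The trail

$$a\to l(C_3)-m(C_3)\leftarrow z'\to l(C_2^*)-m(C_2^*)\leftarrow b$$

is $S$-active.

Discard the other paths and integrate out the two unconditioned middle vertices. In $C_2$ and in $C_4$, this subtracts $\kappa^2/k$ from all four entries of the error concentration matrix on $\{l,r\}$. The conditional concentration matrix on $\{a,b,z,z'\}$ thus has $J_{ab}=J_{zz'}=0$ and

$$
\begin{gathered}
J_{zz}=J_{z'z'}=k_z+\beta^2\bigl(k+\ell_2+\ell_4-\kappa^2/k\bigr),\\
J_{az}=\beta^2k,\qquad J_{zb}=-\beta^2\kappa^2/k,\qquad J_{az'}=J_{z'b}=\beta^2\kappa.
\end{gathered}
$$

Lemma 2.1 gives $a\perp\!\!\!\perp b\mid S$. □

**Proof of Theorem 3.1.** (a) Regard (2.3) as a power series in $\beta,\kappa$ whose coefficients are Laurent polynomials in the $\sqrt{k_v}$. Its terms of least degree come from shortest open walks, in which $a$ and $b$ occur only once. We show that the monomial of such a walk determines its sign.

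Let $s_2$ count the visits to $S$ that use two heads, and $s_1$ those that use one. The exponents of the $k_v$ with $v\in S$ sum to $s_2$. The exponents of $k_a$ and $k_b$ determine the number $\eta$ of heads at the two endpoints. No vertex has both a parent and a child, so an interior visit outside $S$ uses no head. The exponent of $\beta$ is therefore $2s_2+s_1+\eta$.

Thus the monomial determines $s(\pi)=s_1+s_2$. The terms of least degree cannot cancel, and Lemma 2.3 applies.

(b) Let $M=\lfloor n/4\rfloor$. Independently for each source and each path, choose uniformly among four options: no arrow, or an arrow to $l$, $m$ or $r$.

Fix a coloring of the $4M$ vertices with $d=\lfloor M/8\rfloor$ colors, and make the following selections using the coloring alone.

- Form at least $(M-d)/2$ disjoint ordered pairs $(C,C^*)$ of paths whose left vertices have the same color.
- Group these pairs into disjoint blocks of four whose first members have middle vertices of the same color. At most $3d$ pairs are left over, so there are at least $(M-7d)/8\ge M/64$ blocks.
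- Pair sources of equal color, and combine the pairs two at a time. For large $M$ this gives at least $M/5$ disjoint quadruples $(a,b,z,z')$ in which $z$ and $z'$ have the same color.

A given quadruple and block display the table of Lemma 3.1 with probability $4^{-24}$. These events depend on disjoint sets of choices, so the probability that none occurs is at most $\exp(-4^{-24}M^2/320)$.

There are at most $M^{4M}$ colorings. For large $M$, a union bound therefore gives one graph in which the table occurs for every coloring. If an edge-homogeneous distribution on this graph has at most $d$ vertex weights, color the vertices by their weights. By Lemma 3.1 it is not Markov perfect.

Finally, add at most three isolated vertices, and note that $d\ge n/33$ for large $n$. □

## 4. Bounds for unrestricted weights

We now allow arbitrary weights and count the distinct values among all of them, on arrows, lines and vertices.

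**Theorem 4.1.**

(a) *Every CG $G$ on $n$ vertices has a Markov perfect $P\in\mathbf N(G)$ with at most $2n+1$ distinct weights.*

(b) *For every $n\ge10$ there is an ADG $G$ on $n$ vertices for which every Markov perfect $P\in\mathbf N(G)$ has more than $(n/10)^{1/13}$ distinct weights.*

Part (b), and also Theorem 5.1, requires a cancellation that uses no lines. In an ADG, write $\omega_v=1/k_v$ for the error variance.

**Lemma 4.1.** *Let $a,b,x,x',u,u',w,y,y'$ be distinct vertices of an ADG, and put $R=\{a,b,x,x',u,u'\}$. Let $S$ be disjoint from $R$ and contain $w,y,y'$, with $R\cup S$ ancestral. Assume the following, where an absent arrow has weight zero.*

(i) *Every arrow from $R\setminus\{a\}$ into $R\cup S$ is in the list below, and the arrows in each group have the indicated common weight:*

$$
\begin{array}{ll}
x\to w,\ \ x'\to b:\ \ \beta;\qquad & x\to u,\ \ x'\to u':\ \ \beta';\\
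x\to y,\ \ x'\to y':\ \ \delta; & u\to y,\ \ b\to y,\ \ u'\to y':\ \ \gamma.
\end{array}
$$

(ii) *Among the nine vertices, the children of $a$ are $w$ and $u'$, and both arrows have weight $\alpha$.*

(iii) *$\omega_x=\omega_{x'}$, $\omega_w=\omega_b$, $\omega_u=\omega_{u'}$ and $\omega_y=\omega_{y'}$.*

*Then $a\perp\!\!\!\perp b\mid S$.*

**Proof.** Denote each variable by its vertex. At $X_S=0$, the quadratic form is a multiple of $a^2$ plus

$$
\begin{aligned}
&\frac{x^2+x'^2}{\omega_x}+\frac{(\alpha a+\beta x)^2+(b-\beta x')^2}{\omega_w}\\
&\quad+\frac{(u-\beta'x)^2+(u'-\beta'x'-\alpha a)^2}{\omega_u}
+\frac{(\delta x+\gamma u+\gamma b)^2+(\delta x'+\gamma u')^2}{\omega_y}.
\end{aligned}
$$

Put $\theta=\delta+\gamma\beta'$ and $\rho=(\omega_y+\gamma^2\omega_u)^{-1}$. Integrating out $u$ and $u'$ replaces the second line by

$$\rho(\theta x+\gamma b)^2+\rho(\theta x'+\gamma\alpha a)^2.$$

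The resulting matrix has $J_{ab}=J_{xx'}=0$ and $J_{xx}=J_{x'x'}$, while

$$J_{ax}=\alpha\beta/\omega_w,\qquad J_{xb}=\rho\theta\gamma,\qquad J_{ax'}=\rho\theta\gamma\alpha,\qquad J_{x'b}=-\beta/\omega_w.$$

Thus (2.2) holds. □

The *two-way layout* $D(p,p')$ is the ADG with arrows

$$r_i\to w_{ij},\qquad c_j\to w_{ij},\qquad w_{ij}\to y_j\qquad(1\le i\le p,\ 1\le j\le p').$$

It describes cells $w_{ij}$ with random row effects $r_i$, random column effects $c_j$ and noisy weighted column totals $y_j$.

**Proof of Theorem 4.1.** (a) Give all arrows into $v$ a common weight $\beta_v$, give all lines a common weight $\kappa$, and leave the $k_v$ free. This uses at most $2n+1$ values.

The monomial of a walk in (2.3) now determines $H_v$ and $H_v-T_v-L_v$ for each $v$. For $v\in S$ we have $T_v=0$, so it also determines the number $(H_v+L_v)/2$ of visits to $v$. Walks with the same monomial therefore have the same sign, and Lemma 2.3 applies.

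(b) Let $q=\lfloor(n/10)^{1/13}\rfloor$ and $Q=q^4$. The layout $D(2qQ,2Q^2)$ has $4q^{13}+2q^5+4q^8\le n$ vertices. Add isolated vertices to reach $n$, and suppose that $P$ has at most $q$ distinct weights. We use the rectangle-counting argument of Kővári, Sós and Turán (1954).

Choose $2Q$ rows whose vertices $r_i$ have the same weight. The *color* of a cell is the list of the weights of $c_j\to w_{ij}$, $r_i\to w_{ij}$, $w_{ij}\to y_j$ and $w_{ij}$. There are at most $Q$ colors. Hence in each column at least $Q$ pairs of chosen rows have cells of equal color. Altogether there are at least $2Q^3$ such incidences between a column and a pair of rows.

Label each incidence by the pair of rows, the last three entries of the common color, and the weight of $y_j$. There are at most $\binom{2Q}{2}Q<2Q^3$ labels. Two distinct columns $j,j'$ therefore share a label, say with rows $i,i'$. Put

$$
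\begin{gathered}
a=c_j,\quad x=r_i,\quad x'=r_{i'},\quad y=y_{j'},\quad y'=y_j,\\
w=w_{ij},\quad u'=w_{i'j},\quad u=w_{ij'},\quad b=w_{i'j'}.
\end{gathered}
$$

Let $S$ consist of $y_j$, $y_{j'}$ and all their ancestors outside $R$. Lemma 4.1 applies with $\beta'=\beta$ and $\delta=0$, so $a\perp\!\!\!\perp b\mid S$. Since the trail $a\to w\leftarrow x\to u\to y\leftarrow b$ is $S$-active, $P$ is not Markov perfect. □

**Example 4.1.** The layout $D(2,2)$ has ten vertices. Let $P\in\mathbf N(D(2,2))$ be invariant under exchanging the two rows and under exchanging the two columns. All four cells then have the same color, and the last step of the proof gives

$$c_1\perp\!\!\!\perp w_{22}\mid\{w_{11},c_2,y_1,y_2\}.$$

This CI holds throughout the exchangeable model, although it is not a d-separation.

## 5. Incompleteness under a group of symmetries

Let a finite group $\Gamma$ act on $G$ by automorphisms, and let $\mathbf N_\Gamma(G)$ be the set of invariant members of $\mathbf N(G)$. Because the parameters are unique, invariance means that the weights are constant on the orbits of vertices and of edges.

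**Theorem 5.1.** *Let $\Gamma$ be a finite group with $|\Gamma|\notin\{1,2,3,5,7\}$. There are a CG $G$ on which $\Gamma$ acts and a triple $(a,b,S)$ such that $S$ does not p-separate $a$ and $b$, yet $a\perp\!\!\!\perp b\mid S$ under every $P\in\mathbf N_\Gamma(G)$. If $\Gamma$ is not cyclic of odd prime-power order, $G$ can be taken to be an ADG.*

**Proof.** *Case 1: $\Gamma$ is not cyclic of odd prime-power order.* We first find subgroups $\Gamma_1,\Gamma_2$ and elements $g,h,f$ with

$$g\notin\Gamma_1\cup\Gamma_2,\qquad h\in(\Gamma_1\cap g^2\Gamma_2)\setminus\{1\},\qquad f\in g\Gamma_2\setminus(\Gamma_1\cup\{g\}).\tag{5.1}$$

Suppose that $|\Gamma|$ is even. There are a nontrivial subgroup $\Gamma_1$ and an element $g\notin\Gamma_1$ with $g^2\in\Gamma_1$. If 4 divides $|\Gamma|$, choose them inside a subgroup of order 4. Otherwise take a subgroup of odd prime order and an involution. Then (5.1) holds with $\Gamma_2=\Gamma_1$, any $h\in\Gamma_1\setminus\{1\}$, and $f=gh$.

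Suppose that $|\Gamma|$ is odd. A group of odd order with only one subgroup of prime order is cyclic of prime-power order. We may therefore choose distinct subgroups $\Gamma_1,\Gamma_2$ of prime order. Take nonidentity elements $h\in\Gamma_1$ and $h'\in\Gamma_2$, and let $g$ satisfy $g^2=hh'$; square roots exist because the order is odd. Since $hh'$ lies in neither subgroup, neither does $g$. The coset $g\Gamma_2$ has at least three elements, of which at most one is in $\Gamma_1$, so $f$ exists.

Now take vertices $x_e,w_e$ for $e\in\Gamma$, and vertices $c_{e\Gamma_1},y_{e\Gamma_2}$ indexed by left cosets. The arrows are

$$c_{e\Gamma_1}\to w_e,\qquad x_e\to w_e,\qquad w_e\to y_{e\Gamma_2},\qquad x_e\to y_{eg\Gamma_2}.$$

Left multiplication acts on this ADG, transitively on each of the four families of vertices and each of the four families of arrows. Put

$$
\begin{gathered}
a=c_{\Gamma_1},\quad x=x_1,\quad x'=x_g,\quad y=y_{g\Gamma_2},\quad y'=y_{g^2\Gamma_2},\\
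w=w_1,\quad u'=w_h,\quad u=w_f,\quad b=w_g,
\end{gathered}
$$

and let $S=V\setminus R$. By (5.1) these nine vertices are distinct, and the hypotheses of Lemma 4.1 hold with $\beta'=0$. So $a\perp\!\!\!\perp b\mid S$ under every invariant distribution, while $a\to u'\to y'\leftarrow x'\to b$ is $S$-active.

*Case 2: $\Gamma=\mathbb Z_N$ with $N\ge8$.* This covers all remaining groups. Take vertices $s_j,z_j,m_j,t_j,q_j,w_j$ for $j\in\mathbb Z_N$, with $\Gamma$ acting by translation. The edges are the lines $z_j-m_j$, $m_j-t_j$ and $m_j-m_{j+2}$, together with the following, shown with their invariant weights:

$$
\begin{array}{lll}
s_j\to q_j:\ \alpha,\qquad & z_j\to q_j:\ \beta,\qquad & q_j-w_j:\ \kappa,\\
s_j\to w_{j+5}:\ \alpha',\qquad & t_j\to w_{j-2}:\ \beta',\qquad & q_j-w_{j+1}:\ \kappa'.
\end{array}
$$

Every arrow enters the set of $q$- and $w$-vertices from outside, and no line leaves that set, so this is a CG. Put $a=s_0$, $b=s_2$ and

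$$C=(z_3,m_3,m_5,m_7,t_7),\qquad C'=(z_6,m_6,m_4,m_2,t_2).$$

Let $S$ consist of all vertices outside $\{a,b,w_3,w_6\}\cup C\cup C'$. Since $N\ge8$, the sequences $C$ and $C'$ are induced paths with matching weights, and no edge joins them.

At $X_S=0$, the only nonzero errors at $q$- and $w$-vertices are

$$
\begin{gathered}
\epsilon_{q_0}=-\alpha a,\quad \epsilon_{q_2}=-\alpha b,\quad \epsilon_{q_3}=-\beta z_3,\quad \epsilon_{q_6}=-\beta z_6,\\
\epsilon_{w_0}=-\beta't_2,\quad \epsilon_{w_5}=-\alpha'a-\beta't_7,\quad \epsilon_{w_7}=-\alpha'b,\quad \epsilon_{w_3}=w_3,\quad \epsilon_{w_6}=w_6.
\end{gathered}
$$

Let $k$ be the weight of the $w$-vertices. Integrating out $w_3$ and $w_6$ contributes

$$-\bigl((\kappa'\alpha b+\kappa\beta z_3)^2+(\kappa\beta z_6)^2\bigr)/k$$

to the quadratic form. It follows that $J_{CC}=J_{C'C'}$, $J_{CC'}=0$ and $J_{ab}=0$. The only entries linking $a$ or $b$ to $C\cup C'$ are

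$$J_{at_7}=k\alpha'\beta',\qquad J_{z_3b}=-\kappa\kappa'\alpha\beta/k,\qquad J_{at_2}=\kappa\alpha\beta',\qquad J_{z_6b}=\kappa'\alpha'\beta.$$

These satisfy (2.2), so $a\perp\!\!\!\perp b\mid S$. On the other hand, the trail

$$a\to q_0-w_0\leftarrow t_2-m_2-m_4-m_6-z_6\to q_6-w_7\leftarrow b$$

is $S$-active. □

## 6. Strong completeness under an involution

A single symmetry of order two cannot force an extra CI.

**Theorem 6.1.** *Let a group $\Gamma$ of order at most 2 act on a CG $G$. Then almost every $P\in\mathbf N_\Gamma(G)$ is Markov perfect.*

Write $\Gamma=\{1,\sigma\}$, allowing $\sigma=1$, and fix $(a,b,S)$ with an $S$-open walk. Assign to the edge orbits positive costs that are linearly independent over $\mathbb Q$. Call an open walk from $a$ to $b$ *optimal* if it uses as few lines as possible and, subject to that, has least total cost. All optimal walks use each edge orbit the same number of times.

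The next lemma plays the role of the minimality arguments in Lemmas 4.1 and 5.1 of [LPM].

**Lemma 6.1.** *An optimal walk visits $a$ and $b$ once, and every other vertex at most twice. Suppose that it visits $v$ twice.*

(a) *If $v\in S$, the two visits have the form $\cdots-v\leftarrow d\to v-\cdots$.*

(b) *If $v\notin S$, the part between the visits is a directed path from $v$ to $S$ followed by the reverse of such a path. The other two ends used at $v$ form a head-no-tail pair. If $\sigma v\ne v$, the two directed paths begin with the same arrow.*

**Proof.** A second occurrence of $a$ or $b$ would allow the walk to be truncated. Consider any two visits to another vertex $v$, and call the part between them the *loop*. By optimality, deleting the loop must violate openness at $v$.

(a) The two outer ends at $v$ are not tails, so they must both be line ends. The loop therefore begins and ends with heads at $v$. It can be replaced by a trip back and forth along the cheaper of these two arrows. This improves the walk unless the loop has just two edges.

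(b) The two outer ends must form a head-no-tail pair. Reversing the walk if necessary, assume that the first is a head. The loop then begins with a tail and follows arrows until it meets $S$; by acyclicity this happens before it returns to $v$. Going down this directed path and back is an open replacement for the loop. Hence the loop contains no line.

The second outer end is not a tail, so the loop must also end with a tail at $v$. Its final part is thus the reverse of a directed path from $v$ to $S$. Going down and back along the cheaper of the two paths is again an open replacement. The loop therefore consists of just these two paths, and they have equal cost. Consequently they use the same arrow orbits.

A directed path cannot join $v$ to $\sigma v\neq v$, because together with its image it would give a directed cycle. So if one path begins with the arrow $e$, the other begins with $e$ or $\sigma e$. The latter has tail $\sigma v$, which excludes it when $\sigma v\ne v$.

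In both cases the interior of the loop avoids $v$, so there is no third visit. □

The *pattern* of a walk at $v$ is the multiset of ends used there, written with the letters $\mathsf H,\mathsf T,\mathsf L$ for heads, tails and line ends. By Lemma 6.1, an optimal walk has a one-letter pattern at $a$ and at $b$, and otherwise its possible patterns are

$$
\begin{array}{ll}
v\in S: & \varnothing,\ \mathsf{HH},\ \mathsf{HL},\ \mathsf{HHLL};\\
v\notin S: & \varnothing,\ \mathsf{LL},\ \mathsf{HT},\ \mathsf{LT},\ \mathsf{TT},\ \mathsf{HHTT},\ \mathsf{HLTT}.
\end{array}\tag{6.1}
$$

Two patterns *differ by* a pair of letters if adding that pair to one gives the other.

**Lemma 6.2.** *Any two optimal walks $\pi,\pi'$ satisfy $s(\pi)\equiv s(\pi')\pmod 2$.*

**Proof.** The walks use each edge orbit equally often. Their patterns therefore agree at a fixed vertex of $\sigma$. At a vertex $v$ that is not fixed, any surplus of one walk is matched by a surplus of the other at $\sigma v$. This is true letter by letter, and also for each individual arrow end and its image.

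Call an arrow $d\to v$ *switched* if one walk contains $v\leftarrow d\to v$ and the other contains $d\to v\leftarrow d$. By Lemma 6.1, $v\in S$ and $d\notin S$. The patterns at $v$ are $\mathsf{HHLL}$ and $\mathsf{HH}$. Those at $d$ are $\mathsf{TT}$ and one of $\mathsf{HHTT},\mathsf{HLTT}$. In particular, neither vertex is fixed by $\sigma$.

All heads used at $v$ and all tails used at $d$ belong to the switched arrow. Distinct switched arrows are therefore vertex-disjoint, and the set $Z$ of their endpoints has even size. We need two facts about vertices that are not fixed.

**Fact 1.** *If $v\in S$, the patterns at $v$ differ by $\mathsf{LL}$, and the walks use the same heads at $\sigma v$, then $v\in Z$.*

Indeed, the patterns at $v$ are $\mathsf{HHLL}$ and $\mathsf{HH}$ by (6.1). The first comes from a segment $v\leftarrow d\to v$. The walks use the same heads at $v$, so the second comes from $d\to v\leftarrow d$.

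**Fact 2.** *If $d\notin S$, the patterns at $d$ differ by $\mathsf{HH}$ or $\mathsf{HL}$, and the walks use the same tails at $\sigma d$, then $d\in Z$.*

Here one pattern is $\mathsf{TT}$ and the other has four letters. By Lemma 6.1(b), both tails in the longer pattern belong to one arrow $d\to v$. The walks use the same tails at $d$, so the walk with pattern $\mathsf{TT}$ contains $v\leftarrow d\to v$. This forces $v\in S$, and the loop at $d$ in the other walk is then $d\to v\leftarrow d$.

Now consider a two-element vertex orbit. If it lies inside $S$, or is disjoint from $S$, Facts 1 and 2 show that it contains either no vertex of $Z$ or two. Such an orbit contributes equally to $s(\pi)$ and $s(\pi')$, as does every fixed vertex.

The remaining orbits have the form $\{v,d\}$ with $v\in S$ and $d\notin S$. No tail is used at $v$, so the walks use the same tails at $d$. If they visit $v$ equally often, their patterns have equal lengths at both vertices, and the orbit misses $Z$. Otherwise the patterns at $d$ have different lengths and equally many tails. By (6.1) there are two possibilities.

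- They are $\varnothing$ and $\mathsf{LL}$. Then $d\notin Z$, and $v\in Z$ by Fact 1.
- They are $\mathsf{TT}$ and one of $\mathsf{HHTT},\mathsf{HLTT}$. Then $d\in Z$ by Fact 2, and $v\notin Z$ because its patterns differ by $\mathsf{HH}$ or $\mathsf{HL}$.

In either case the numbers of visits to $v$ differ by one, and the orbit contains exactly one vertex of $Z$. Summing over orbits gives $s(\pi)-s(\pi')\equiv|Z|\equiv0\pmod2$. □

**Proof of Theorem 6.1.** Set all vertex weights equal to 1 and regard (2.3) as a power series with one variable for each edge orbit. The optimal walks share a monomial, and every open walk with this monomial is optimal. By Lemma 6.2 they all have the same sign, so the coefficient of the monomial is nonzero. Lemma 2.3 completes the proof. □

## References

Andersson, S. A., Madigan, D. and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* **28** 33–85.

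Boege, T., Kubjas, K., Misra, P. and Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.

Geiger, D. and Pearl, J. (1988). On the logic of causal models. In *Proc. Fourth Workshop on Uncertainty in Artificial Intelligence* 136–147.

Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *J. Roy. Statist. Soc. Ser. B* **70** 1005–1027.

Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* **3** 50–57.

Levitz, M., Perlman, M. D. and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *Ann. Statist.* **29** 1751–1784.

Lněnička, R. and Matúš, F. (2007). On Gaussian conditional independence structures. *Kybernetika* **43** 327–342.

Madsen, J. (2000). Invariant normal models with recursive graphical Markov structure. *Ann. Statist.* **28** 1150–1178.

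Makam, V., Reichenbach, P. and Seigal, A. (2023). Symmetries in directed Gaussian graphical models. *Electron. J. Statist.* **17** 3969–4010.

Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7** 2031–2064.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proc. Eleventh Conference on Uncertainty in Artificial Intelligence*. Morgan Kaufmann.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer, New York.

Wright, S. (1934). The method of path coefficients. *Ann. Math. Statist.* **5** 161–215.

Zhao, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.
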